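# ADAPTIVE CAVALIERI ESTIMATION UNDER FOURIER DECAY AND HÖLDER SMOOTHNESS: A LOGARITHMIC GAIN AND ITS LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If the Fourier transform of a compactly supported function of $d$ variables decays with exponent $s>d/2$, then Cavalieri and periodic kernel estimators with $N$ nodes integrate it with variance $O(N^{-2s/d})$. This paper asks how far that rate can be improved. Under Fourier decay alone, no randomized estimator has a better worst-case rate. The answer changes if the integrand also satisfies a Hölder condition of some order $\sigma\ge0$ with $s-d<\sigma<s-d/2$. Every nonadaptive estimator, linear or not, is then still limited to $N^{-2s/d}$, whereas an unbiased Cavalieri-type estimator whose lattice is chosen from the data gains a positive power of $\log N$. For $s>2d$ it gains a factor of order $\log N/\log\log N$, and no estimator gains more than a factor of order $\log N$.

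Keywords: adaptive sampling, Cavalieri volume estimation, Fourier decay, lattice rules, minimax lower bounds.

## INTRODUCTION

We consider the estimation of

$$V(f)=\int f(\mathbf x)\,d\mathbf x$$

from $N$ values of a compactly supported or periodic function $f$ of $d$ variables. In stereology, $f$ records the contents of parallel sections of a solid, and $V(f)$ is its volume. The Cavalieri estimator samples $f$ on a randomly shifted grid of spacing $t\asymp N^{-1/d}$ (Baddeley and Jensen, 2004).

Soto (2025a) studied this problem under the assumption $|\hat f(\boldsymbol\xi)|\le C(1+\|\boldsymbol\xi\|^2)^{-s/2}$ with $s>d/2$. He proved that randomly shifted kernel quadrature on equidistant or perturbed grids has variance $O(t^{2s})=O(N^{-2s/d})$, and described this rate as optimal. For the classical one-dimensional estimator there is a converse theorem (Soto, 2025b). Neither result says what other estimators can achieve.

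We first show that the rate is minimax under the Fourier condition alone. The obstruction is a single narrow bump, which belongs uniformly to the Hölder space of order $\sigma$ only when $\sigma\le s-d$. We therefore add a Hölder condition with $s-d<\sigma<s-d/2$. For $s<d$, mere boundedness is such a condition. By itself, it gives only the slower mean squared error $N^{-1-2\sigma/d}$ (Bakhvalov, 1959), and we prove that adding it does not improve the rate attainable with nonadaptive nodes. It does improve the rate of adaptive estimators, for every $s>d/2$. When $s>2d$, the nonadaptive and adaptive minimax mean squared errors satisfy

$$\mathcal E_N^{\rm non}\asymp N^{-2s/d},\qquad c\,\frac{N^{-2s/d}}{\log N}\le\mathcal E_N^{\rm ad}\le C\,\frac{N^{-2s/d}\log\log N}{\log N}.\tag{1}$$

The classes in Eq. (1) are convex and symmetric. On such classes, adaptation does not help deterministic integration (Bakhvalov, 1971). Whether it can help randomized methods was a long-standing question (Novak, 1996). The closest earlier result known to us is that of Heinrich (2024), who obtained a polynomial gain for computing means in finite-dimensional mixed-norm spaces. Eq. (1) exhibits a gain on translation-invariant smoothness classes, already for $d=1$, and determines it up to a factor $\log\log N$. Random choices of a lattice are well established (Kritzer *et al.*, 2019; Goda and Krieg, 2024). There the choice does not depend on the integrand, so our nonadaptive lower bound applies.

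The error of a shifted lattice rule is governed mainly by a few Fourier coefficients of $f$. A pilot sample of size $N$ estimates each of them with an error as large as the bound on the coefficient itself. However, there are many lattices to choose from, and we select one whose coefficients are *predictable*. Their contribution can then be subtracted.

Two ingredients come from other fields. Random exponential tilts are used to concentrate measures in statistical mechanics; see Eldan (2020) and the references there. Estimating a nonlinear functional through unbiased estimates of a polynomial approximation follows Lepski *et al.* (1999) and Cai and Low (2011). The main new step is a way to sample from a strongly tilted distribution on lattices whose individual probabilities cannot be observed.

## PRELIMINARIES AND BASIC NOTATION

We work with real functions on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, so that $V(f)=\hat f(\mathbf 0)$. For vectors, $|\cdot|$ is the maximum norm and $\|\cdot\|$ the Euclidean norm. A trigonometric polynomial $\beta$ has degree at most $K$ if its frequencies satisfy $|\mathbf k|\le K$, and we put $\|\beta\|_A=\sum_{\mathbf k}|\hat\beta(\mathbf k)|$. Positive constants $c,C$, and the meaning of "large", depend only on $d$ and the smoothness parameters $s,\sigma$.

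Let $\varphi_0=1,\varphi_1,\varphi_2,\dots$ be the real orthonormal basis formed by $1$ and the functions $\sqrt2\cos(2\pi\mathbf j\cdot\mathbf x)$ and $\sqrt2\sin(2\pi\mathbf j\cdot\mathbf x)$, ordered by nondecreasing $|\mathbf j|$. For $i\ge1$, the frequency of $\varphi_i$ satisfies $i^{1/d}/3\le|\mathbf j|\le i$.

An *adaptive estimator* with $N$ nodes draws a random seed and evaluates $f$ at $N$ points, each a Borel function of the seed and the earlier values. Its output $\hat V(f)$ is a Borel function of the seed and all the values. It is *nonadaptive* if the points depend only on the seed. For a class $\mathcal F$, let

$$\mathcal E_N^{\rm ad}(\mathcal F)=\inf_{\hat V}\sup_{f\in\mathcal F}\mathbb E\big(\hat V(f)-V(f)\big)^2,$$

and define $\mathcal E_N^{\rm non}(\mathcal F)$ by restricting the infimum to nonadaptive estimators. These include the estimators of Soto (2025a), whatever the kernel and the point set.

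**Example 1** (Lattice Cavalieri estimator). For a nonsingular integer $d\times d$ matrix $P$, the set $X_P=\{\mathbf x\in\mathbb T^d:P^\top\mathbf x\in\mathbb Z^d\}$ has $|\det P|$ points. Write $\beta^P(\mathbf x)=\beta(P^\top\mathbf x)$. Averaging over $X_P$ retains exactly the frequencies in $P\mathbb Z^d$. Hence, as functions of $\mathbf u$ in $L^2$,

$$\frac1{|\det P|}\sum_{\mathbf x\in X_P}f(\mathbf x+\mathbf u)=V(f)+\sum_{i\ge1}\Big(\int f\varphi_i^P\Big)\varphi_i^P(\mathbf u).\tag{2}$$

The functions $\varphi_i^P$ are orthonormal. Taking $P=nI$ and a uniform shift gives the classical estimator with $t=1/n$.

**Example 2** (A family of lattices). Let $n$ be an odd positive integer and $M=n^d$. Let $\mathcal P$ consist of the matrices $2dnI+E$ with $E\in\{1,\dots,n\}^{d\times d}$. Then

$$n|\mathbf j|\le|P\mathbf j|\le3dn|\mathbf j|,\qquad|\det P|\le(3d)^dM.\tag{3}$$

We write $\operatorname{Av}_P$ for the average over $\mathcal P$. For $\mathbf j\ne\mathbf 0$ and any $\mathbf k$,

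$$\operatorname{Av}_P1_{\{P\mathbf j=\mathbf k\}}\le M^{-1}.\tag{4}$$

Indeed, if $j_l\neq0$, the equation determines the $l$-th column of $P$ from the others. For $d=1$, all the sets $X_P$ are equidistant grids.

## SMOOTHNESS ASSUMPTIONS AND LOWER BOUNDS

Let $s>d/2$ and $\sigma\ge0$. For $\sigma=r+\alpha$, with $r\ge0$ an integer and $0<\alpha\le1$, let $\|f\|_{(\sigma)}$ be the norm of the Hölder space $C^{r,\alpha}$. Put $\|f\|_{(0)}=\sup|f|$, with no continuity required. Define

$$\mathcal F_s=\big\{f\text{ bounded and Borel}:|\hat f(\mathbf k)|\le(1+\|\mathbf k\|^2)^{-s/2}\text{ for all }\mathbf k\in\mathbb Z^d\big\},$$

$$\mathcal F_{s,\sigma}=\{f\in\mathcal F_s:\|f\|_{(\sigma)}\le1\}.$$

By Eq. (2), the classical estimator gives

$$\mathcal E_N^{\rm non}(\mathcal F_s)\le CN^{-2s/d}.\tag{5}$$

Nothing is lost by working on the torus. Rescaling and periodizing a compactly supported function preserve both smoothness conditions up to constants. Conversely, fix $\chi\in C_c^\infty(\mathbb R^d)$ whose integer translates sum to one. For $f\in\mathcal F_s$, the function $\chi f$ has integral $V(f)$, and its Fourier transform $\sum_{\mathbf k}\hat f(\mathbf k)\hat\chi(\boldsymbol\xi-\mathbf k)$ is bounded by $C(1+\|\boldsymbol\xi\|)^{-s}$. Its Hölder norm is at most $C\|f\|_{(\sigma)}$, and each of its values costs one value of $f$. Thus all our bounds transfer to the compactly supported setting of Soto (2025a), with a fixed supporting cube and fixed norm bounds.

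**Example 3** (Sections of balls). For $a\ge0$, let $f(\mathbf x)=(1-\|\mathbf x\|^2)^a$ in the unit ball of $\mathbb R^d$ and zero outside. Its Fourier transform is a multiple of $\|\boldsymbol\xi\|^{-a-d/2}J_{a+d/2}(2\pi\|\boldsymbol\xi\|)$, so $s=a+(d+1)/2$ and $\sigma=a$. For $d=1$ this is the endpoint $\sigma=s-d$. For every $d\ge2$ we have $s-d<\sigma<s-d/2$.

We use three classical facts (Timan, 1963):

- Jackson's inequality: $f$ is within $CK^{-\sigma}\|f\|_{(\sigma)}$, uniformly, of a trigonometric polynomial of degree at most $K$.
- Bernstein's inequality: such a polynomial satisfies $\|\beta\|_{(\sigma)}\le CK^\sigma\|\beta\|_\infty$.
- Trigonometric interpolation on a cubic grid of $n^d$ points, with $n\ge3$ odd, has Lebesgue constant at most $C(\log n)^d$.

The next lemma is a version of the usual argument with squares of polynomials that vanish at the nodes.

**Lemma 3.1.** *If $(2K+1)^d\ge2N$, then for any $N$ points there is a trigonometric polynomial $h$ of degree at most $2K$ that vanishes at these points and satisfies $\int h=1$ and $\int h^2\le2$.*

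*Proof.* Let $p_1,\dots,p_r$ be an orthonormal basis of the real trigonometric polynomials of degree at most $K$ that vanish at the points. Then $r\ge(2K+1)^d/2$. Completing this basis shows that

$$\sum_{l\le r}p_l^2\le\sum_{i<(2K+1)^d}\varphi_i^2=(2K+1)^d.$$

Thus $h=r^{-1}\sum_lp_l^2$ has integral one and satisfies $0\le h\le2$. □

**Theorem 3.2.** *Let $s>d/2$, $\sigma\ge0$, and let $N$ be large.*

(i) *We have $\mathcal E_N^{\rm ad}(\mathcal F_s)\ge cN^{-2s/d}$. The same holds for $\mathcal F_{s,\sigma}$ if $\sigma\le s-d$.*

(ii) *If $\sigma<s-d/2$, then $\mathcal E_N^{\rm non}(\mathcal F_{s,\sigma})\ge cN^{-2s/d}$.*

(iii) *If $\sigma<s-d/2$, then $\mathcal E_N^{\rm ad}(\mathcal F_{s,\sigma})\ge cN^{-2s/d}/\log N$.*

*Proof.* Following Bakhvalov (1959), we fix the seed and average over a random integrand. Since $|V(f)|\le1$ on all these classes, we may assume $|\hat V|\le1$. Let $K=\lceil(2N)^{1/d}\rceil$, and let $a>0$ be a small constant.

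For (i), fix $\phi\in C_c^\infty((0,1)^d)$ with integral one. Consider the functions

$$\pm aK^{d-s}\phi(K\mathbf x-\mathbf c),\qquad\mathbf c\in\{0,\dots,K-1\}^d.$$

Their Fourier coefficients are bounded by $Ca(K+|\mathbf k|)^{-s}$ and their Hölder norms by $CaK^{d-s+\sigma}$, so they belong to the stated classes. The nodes used for the zero function miss at least half of the supports. For each missed support, both signs produce the same output, while the integrals are $\pm aK^{-s}$. The average squared error is therefore at least $a^2K^{-2s}/2$.

For (ii) and (iii), put $J=(4K+1)^d$ and

$$f_{\mathbf u}=aK^{-s}\sum_{i<J}u_i\varphi_i.$$

This function lies in $\mathcal F_s$ whenever $|\mathbf u|\le1$. Suppose the $u_i$ are independent, and either symmetric on $[-1,1]$ or centered Gaussian with variance at most one. At each point, $\sum_i u_i\varphi_i$ is then sub-Gaussian with variance parameter $J$. By Bernstein's inequality, its uniform norm is at most twice its maximum modulus on a fixed grid of $CK^d$ points. A union bound and another application of Bernstein's inequality give

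$$\mathbb P(\|f_{\mathbf u}\|_{(\sigma)}>1)\le CK^d\exp(-cK^{2s-2\sigma-d}),\tag{6}$$

which decays faster than every power of $N$.

For (ii), we use the van Trees argument (Gill and Levit, 1995). Give $\mathbf u$ the density $p(\mathbf u)=\prod_i\cos^2(\pi u_i/2)$ on $[-1,1]^J$. Let $\mathbf b$ be the coefficient vector of the polynomial in Lemma 3.1 for the fixed nodes, so $b_0=1$ and $\|\mathbf b\|^2\le2$. The output is constant on lines parallel to $\mathbf b$. Integration by parts on these lines yields

$$\mathbb E\big[(\hat V(f_{\mathbf u})-V(f_{\mathbf u}))\,\partial_{\mathbf b}\log p\big]=aK^{-s}.$$

Since $\mathbb E(\partial_{\mathbf b}\log p)^2=\pi^2\|\mathbf b\|^2$, the Cauchy–Schwarz inequality bounds the average squared error below by $a^2K^{-2s}/(2\pi^2)$. By Eq. (6), integrands outside $\mathcal F_{s,\sigma}$ make a negligible contribution.

For (iii), take the $u_i$ Gaussian with variance $\tau^2=1/(A\log N)$, where $A=4+8s/d$. Each node is determined by the earlier observations. Conditioning on one observation at a time therefore shows that, given all the data, $\mathbf u$ is Gaussian with covariance $\tau^2\Pi$. Here $\Pi$ is the orthogonal projection onto the coefficient vectors of polynomials vanishing at the nodes actually used. By Lemma 3.1, its range contains a vector with $b_0=1$ and $\|\mathbf b\|^2\le2$, so $\Pi_{00}\ge1/2$. The average squared error is thus at least $a^2K^{-2s}\tau^2/2$.

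Finally, $\mathbb P(|\mathbf u|>1)\le2JN^{-A/2}$, and the error has bounded fourth moment. By Eq. (6) and the Cauchy–Schwarz inequality, integrands outside $\mathcal F_{s,\sigma}$ contribute only $O(N^{-1/2-2s/d})$. □

## ADAPTIVE CAVALIERI ESTIMATORS AND VARIANCE

Throughout this section, $s>d/2$, $\sigma\ge0$, $\sigma>s-d$ and $f\in\mathcal F_{s,\sigma}$. We take $n$ large and odd, and put

$$\gamma=\frac{2s-d}{s+d},\qquad\delta=\frac{\min\{1,\sigma-s+d\}}{2d}.$$

For $P\in\mathcal P$ and $i\ge1$, let $v_{P,i}=n^s\int f\varphi_i^P$. By Eq. (3), there is a constant $C_0$ such that

$$|v_{P,i}|\le a_i:=C_0\,i^{-s/d}.$$

Note that $\sum_i a_i^2<\infty$. For an integer $m$ to be chosen, write $\mathbf v_P=(v_{P,1},\dots,v_{P,m})$.

Suppose that preliminary observations produce a matrix $P_*\in\mathcal P$ and a prediction $\mathbf z$ of $\mathbf v_{P_*}$ with $|z_i|\le a_i$. With an independent uniform shift $U$, define

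$$\hat V(f)=\frac1{|\det P_*|}\sum_{\mathbf x\in X_{P_*}}f(\mathbf x+U)-n^{-s}\sum_{i=1}^mz_i\varphi_i^{P_*}(U).\tag{7}$$

**Proposition 4.1.** *The estimator in Eq. (7) is unbiased, and*

$$n^{2s}\operatorname{var}(\hat V(f))\le\mathbb E\|\mathbf v_{P_*}-\mathbf z\|^2+\sum_{i>m}a_i^2.$$

*Proof.* Condition on $(P_*,\mathbf z)$ and apply Eq. (2) and orthonormality. □

We next describe the distribution from which we would like to draw $P_*$. For $\boldsymbol\theta\in\mathbb R^m$, set

$$Z(\boldsymbol\theta)=\operatorname{Av}_Pe^{\boldsymbol\theta\cdot\mathbf v_P},\qquad\pi_{\boldsymbol\theta}(P)=\frac{e^{\boldsymbol\theta\cdot\mathbf v_P}}{\#\mathcal P\;Z(\boldsymbol\theta)},\qquad\bar{\mathbf v}(\boldsymbol\theta)=\sum_P\pi_{\boldsymbol\theta}(P)\mathbf v_P.$$

**Lemma 4.2.** *Let $B\ge2$, $m=\lceil B^{d/(s+d)}\rceil$ and $b_i=B\sqrt{a_i}\big/\sum_{l\le m}\sqrt{a_l}$. If $\boldsymbol\theta$ is uniform on $\prod_{i\le m}[0,b_i]$, then $\|\boldsymbol\theta\|_1\le B$ and*

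$$\mathbb E\sum_P\pi_{\boldsymbol\theta}(P)\|\mathbf v_P-\bar{\mathbf v}(\boldsymbol\theta)\|^2+\sum_{i>m}a_i^2\le C\Psi(B),$$

*where $\Psi(B)$ equals $B^{-1}$ if $s>2d$, $B^{-1}(\log B)^2$ if $s=2d$, and $B^{-\gamma}$ if $s<2d$.*

*Proof.* We have $\bar v_i=\partial_i\log Z$, and $\partial_i\bar v_i$ is the variance of $v_{P,i}$ under $\pi_{\boldsymbol\theta}$. Since $|\bar v_i|\le a_i$, integration in $\theta_i$ shows that this variance has mean at most $2a_i/b_i$. The left-hand side is therefore at most

$$\frac CB\Big(\sum_{i\le m}i^{-s/(2d)}\Big)^2+Cm^{1-2s/d}.$$

In the three cases, the sum in parentheses is $O(1)$, $O(\log B)$ and $O(m^{1-s/(2d)})$, respectively. The last term is $O(B^{-\gamma})$, and $\gamma\ge1$ when $s\ge2d$. □

It remains to imitate $\pi_{\boldsymbol\theta}$ and estimate $\bar{\mathbf v}(\boldsymbol\theta)$ from $O(M)$ values, with $B$ as large as possible. We first reduce the low frequencies. Let $U_0$ be a uniform shift, and let $I_nf$ be the trigonometric interpolant of degree $(n-1)/2$ on $X_{nI}+U_0$. Put

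$$g=n^s(f-I_nf).$$

Once this grid has been observed, each value of $g$ costs one value of $f$. By Eq. (3), $v_{P,i}=\int g\varphi_i^P$.

**Lemma 4.3.** *For large $n$, we have $\sup|g|\le M^{1-\delta}$ and $\mathbb E\|g\|_2^2\le CM$. If $s>d$, then for every $U_0$,*

$$|\hat g(\mathbf k)|\le C(1+|\mathbf k|/n)^{-s}\quad(\mathbf k\in\mathbb Z^d),\qquad\|g\|_2^2\le CM.\tag{8}$$

*Proof.* Jackson's inequality and the Lebesgue constant give

$$\sup|g|\le Cn^{s-\sigma}(\log n)^d\le CM^{1-2\delta}(\log n)^d\le M^{1-\delta}.$$

For $|\mathbf k|>n/2$ we have $\hat g(\mathbf k)=n^s\hat f(\mathbf k)$. For $|\mathbf k|<n/2$,

$$\hat g(\mathbf k)=-n^s\sum_{\mathbf l\ne\mathbf 0}\hat f(\mathbf k+n\mathbf l)e^{2\pi\mathrm i\,n\mathbf l\cdot U_0}$$

in $L^2(dU_0)$. Hence $\mathbb E\|g\|_2^2=2n^{2s}\sum_{|\mathbf k|>n/2}|\hat f(\mathbf k)|^2\le CM$.

If $s>d$, then $\sigma>0$, so $f$ is continuous with an absolutely convergent Fourier series. The displayed identity then holds for every $U_0$. Since $|\mathbf k+n\mathbf l|\ge n|\mathbf l|/2$ in that sum, Eq. (8) follows. □

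Let $\mathbf X=(X_1,\dots,X_M)$ be independent uniform points. For an integer $q\le M$ and a bounded function $\phi$, define

$$W_{\mathbf X}(\phi)=\sum_{\substack{S\subseteq\{1,\dots,M\}\\ \#S\le q}}\ \prod_{l\in S}\frac{g(X_l)\phi(X_l)}M.$$

This is a very noisy estimate of $\exp(\int g\phi)$. The next lemma shows that the noise cancels on averaging over lattices. The Hölder condition is needed here, through the bound on $\sup|g|$.

**Lemma 4.4.** *Fix $g$ with $\|g\|_2^2\le\kappa M$ and $\sup|g|\le M^{1-\delta}$. Let $\alpha$ be a bounded real function and $\beta$ a real trigonometric polynomial of mean zero, with $\|\alpha\|_\infty\|\beta\|_A\le H$. Suppose that $\lambda_P=\int g\alpha\beta^P$ satisfies $|\lambda_P|\le\Lambda$ for all $P$, and that $8\Lambda\le q\le M$. Then, for any fixed numbers $|\omega_P|\le1$, the root mean square of*

$$\operatorname{Av}_P\ \omega_P\big(W_{\mathbf X}(\alpha\beta^P)-e^{\lambda_P}\big)$$

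*is at most*

$$e^{-q}+\frac{\Lambda^2e^\Lambda}M+e^\Lambda\,\Gamma^{1/2}\Big(\sqrt\kappa\,H^2M^{-\delta}+\frac{\Lambda^2}M\Big)^{1/2},\tag{9}$$

*where $\Gamma=\min\{e^{\kappa H^2},(1+\kappa H^2)^q\}$.*

*Proof.* Write $W_P=W_{\mathbf X}(\alpha\beta^P)$. Its mean is $\sum_{r\le q}\binom Mr(\lambda_P/M)^r$. We have

$$0\le1-r!\binom MrM^{-r}\le\frac{r(r-1)}{2M},$$

and $\Lambda^r/r!\le(e/8)^r\le e^{-r}$ for $r>q$. Thus the first two terms in Eq. (9) bound the bias.

For the variance, we use the decomposition of Hoeffding (1948). Put $\xi_{P,l}=\big((g\alpha\beta^P)(X_l)-\lambda_P\big)/M$. Expanding the products gives

$$W_P=\sum_{\#S\le q}w_{P,\#S}\prod_{l\in S}\xi_{P,l},\qquad w_{P,k}=\sum_{r\le q-k}\binom{M-k}r\Big(\frac{\lambda_P}M\Big)^r,$$

with $|w_{P,k}|\le e^\Lambda$. Products over different sets $S$ are orthogonal, also for different matrices. Set $G=g^2\alpha^2/M$ and

$$\rho_{P,P'}=M\,\mathbb E[\xi_{P,1}\xi_{P',1}]=\int G\beta^P\beta^{P'}-\frac{\lambda_P\lambda_{P'}}M.$$

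The Cauchy–Schwarz inequality gives $|\rho_{P,P'}|\le\kappa H^2$. Consequently,

$$|\operatorname{cov}(W_P,W_{P'})|\le e^{2\Lambda}\sum_{k=1}^q\frac{|\rho_{P,P'}|^k}{k!}\le e^{2\Lambda}\,\Gamma\,|\rho_{P,P'}|.\tag{10}$$

For $\mathbf j\ne\mathbf 0$ and any $\mathbf k$, Eq. (4) and Parseval's identity yield

$$\operatorname{Av}_P|\hat G(P\mathbf j+\mathbf k)|\le M^{-1/2}\|G\|_2\le M^{-3/2}\|\alpha\|_\infty^2\|g\|_\infty\|g\|_2\le\sqrt\kappa\,\|\alpha\|_\infty^2M^{-\delta}.$$

Expanding both copies of $\beta$, whose frequencies are nonzero, we obtain

$$\operatorname{Av}_P\operatorname{Av}_{P'}|\rho_{P,P'}|\le\sqrt\kappa\,H^2M^{-\delta}+\Lambda^2/M.$$

Averaging Eq. (10) completes the proof. □

We now specify the test functions and parameters. Let $\psi_{\boldsymbol\theta}=\sum_{i=1}^m\theta_i\varphi_i$. If $\|\boldsymbol\theta\|_1\le2B$, then

$$\|\psi_{\boldsymbol\theta}\|_A\le3B,\qquad\int g\psi_{\boldsymbol\theta}^P=\boldsymbol\theta\cdot\mathbf v_P,\qquad|\boldsymbol\theta\cdot\mathbf v_P|\le2C_0B.$$

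We take $m$ from Lemma 4.2 and $\Lambda=C_1B$, where $C_1\ge2C_0$ is a sufficiently large constant.

*The case $s\le d$.* Choose

$$B=(\log n)^{1/(2+\gamma)},\qquad H=3B,\qquad q=M,\qquad\kappa=\frac{\delta\log M}{18B^2}.$$

Then $\Gamma\le e^{\kappa H^2}=M^{\delta/2}$.

*The case $s>d$.* Let $\kappa$ be the constant in the second bound of Eq. (8), and choose

$$B=\frac{\epsilon\log n}{\log\log n},\qquad L=\big\lceil(\log n)^{1+1/(s-d)}\big\rceil,\qquad H=3B(2L+1)^d,\qquad q=\lceil8\Lambda\rceil,$$

with $\epsilon\in(0,1]$ fixed below. Let $\mathcal D(\mathbf x)=\sum_{|\mathbf l|\le L}e^{2\pi\mathrm i\,\mathbf l\cdot\mathbf x}$. For $P,Q\in\mathcal P$, define

$$y_{P,Q}=\frac1{|\det Q|}\sum_{\mathbf x\in X_Q}g(\mathbf x)\psi_{\boldsymbol\theta}^P(\mathbf x),\qquad Y_{P,Q}=\int g\,\psi_{\boldsymbol\theta}^P\,\mathcal D^Q.$$

Observing the single lattice $X_Q$ reveals $y_{P,Q}$ for every $P$. In Fourier terms,

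$$y_{P,Q}=\sum_{\mathbf j}\hat\psi_{\boldsymbol\theta}(\mathbf j)\sum_{\mathbf l\in\mathbb Z^d}\hat g(Q\mathbf l-P\mathbf j).$$

The terms with $|\mathbf l|\le L$ sum to $Y_{P,Q}$, and those with $\mathbf l=\mathbf 0$ sum to $\boldsymbol\theta\cdot\mathbf v_P$.

For fixed $\mathbf j$, the points $(Q\mathbf l-P\mathbf j)/n$ are $1$-separated. By Eq. (8) and $s>d$, the inner sum is therefore absolutely bounded by a constant. Moreover, $|\mathbf j|\le m$ and $L\ge6dm$ for large $n$, so $|Q\mathbf l-P\mathbf j|\ge n|\mathbf l|/2$ when $|\mathbf l|>L$. It follows that, for $C_1$ large enough and all large $n$,

$$|Y_{P,Q}|\le\Lambda,\qquad|Y_{P,Q}-\boldsymbol\theta\cdot\mathbf v_P|\le\Lambda,\qquad|y_{P,Q}-Y_{P,Q}|\le CBL^{d-s}\le1.\tag{11}$$

We also have $\log(1+\kappa H^2)\le C\log\log n$. Neither this constant nor $C_1$ depends on $\epsilon$. We can thus fix $\epsilon$ so small that $\Gamma\le(1+\kappa H^2)^q\le M^{\delta/2}$ for large $n$.

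In both cases, $\kappa$ and $H$ are bounded by powers of $\log n$, while $\Lambda=o(\log n)$ and $\Lambda/\log\log n\to\infty$. Hence the bound in Eq. (9) is at most

$$e^{-8\Lambda}+M^{-\delta/4+o(1)}\le\eta:=e^{-7\Lambda},\tag{12}$$

and $e^{-\Lambda}$ decays faster than every power of $1/\log n$.

The estimator is computed as follows. We write $[x]_\Lambda$ for the point of $[e^{-\Lambda},e^\Lambda]$ nearest to $x$.

**Step 1 (Pilot sample).** Draw $U_0$, two uniform samples $\mathbf X,\mathbf X'$ of size $M$, and $\boldsymbol\theta$ as in Lemma 4.2, all independently. Observe $f$ on $X_{nI}+U_0$, $\mathbf X$ and $\mathbf X'$. Put $\hat Z(\boldsymbol\theta')=[\operatorname{Av}_PW_{\mathbf X}(\psi_{\boldsymbol\theta'}^P)]_\Lambda$ and $h=1/\log n$. Let $z_i$ be the point of $[-a_i,a_i]$ nearest to

$$h^{-1}\big(\log\hat Z(\boldsymbol\theta+h\mathbf e_i)-\log\hat Z(\boldsymbol\theta)\big),$$

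where $\mathbf e_i$ is the $i$-th unit vector.

**Step 2 (Choice of the lattice).** If $s\le d$, draw $P_*$ with probabilities proportional to $W_{\mathbf X}(\psi_{\boldsymbol\theta}^P)$. Use the uniform distribution if these numbers are not all positive.

If $s>d$, compute

$$\hat R_P=\Big[\operatorname{Av}_QW_{\mathbf X}\big(\psi_{\boldsymbol\theta}^P(\mathcal D^Q-1)\big)\Big]_\Lambda,\qquad\hat S_Q=\Big[\operatorname{Av}_P\frac{W_{\mathbf X'}(\psi_{\boldsymbol\theta}^P\mathcal D^Q)}{\hat R_P}\Big]_{2\Lambda}.$$

Draw $Q_*$ with probabilities proportional to $\hat S_Q$, and observe $f$ on $X_{Q_*}$. Then draw $P_*$ with probabilities proportional to $\exp(y_{P,Q_*})/\hat R_P$.

**Step 3 (Cavalieri sample).** Observe $f$ on $X_{P_*}+U$ and return Eq. (7).

To see the purpose of Step 2 for $s>d$, put

$$R_P=\operatorname{Av}_Q\exp(Y_{P,Q}-\boldsymbol\theta\cdot\mathbf v_P).$$

The distribution on pairs $(P,Q)$ proportional to $e^{Y_{P,Q}}/R_P$ has first marginal exactly $\pi_{\boldsymbol\theta}$. Its second marginal and the numbers $R_P$ are averages over lattices, which the pilot sample can estimate. The conditional distribution of $P$ given $Q$ is then available, up to a bounded factor, from the observations on $X_Q$.

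**Proposition 4.5.** *Let $n$ be large. Condition on $\boldsymbol\theta$ and on a shift $U_0$ for which $\|g\|_2^2\le\kappa M$. Then*

$$\mathbb E\|\mathbf z-\bar{\mathbf v}(\boldsymbol\theta)\|^2\le\frac C{\log n},\tag{13}$$

*and every function $F:\mathcal P\to[0,1]$ satisfies*

$$\mathbb EF(P_*)\le C\sum_P\pi_{\boldsymbol\theta}(P)F(P)+Ce^{-\Lambda}.\tag{14}$$

*Proof.* Apply Lemma 4.4 with $\alpha=1$, together with Eq. (12). At each argument used in Step 1, $\hat Z-Z$ has root mean square at most $\eta$. Both numbers are at least $e^{-\Lambda}$, so $\log\hat Z-\log Z$ has root mean square at most $e^\Lambda\eta$. Since $0\le\partial_i^2\log Z\le a_i^2$, the root mean square of $z_i-\bar v_i$ is at most

$$ha_i^2/2+2e^\Lambda\eta/h.$$

Squaring and summing over $i\le m\le\log n$ proves Eq. (13).

Suppose that $s\le d$. Since $q=M$ and $3BM^{-\delta}<1$,

$$W_P:=W_{\mathbf X}(\psi_{\boldsymbol\theta}^P)=\prod_{l\le M}\Big(1+\frac{g(X_l)\psi_{\boldsymbol\theta}^P(X_l)}M\Big)>0.$$

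Moreover, $\mathbb EW_P=(1+\boldsymbol\theta\cdot\mathbf v_P/M)^M\le e^{\boldsymbol\theta\cdot\mathbf v_P}$. By Lemma 4.4 and Markov's inequality, the event $\operatorname{Av}_PW_P<Z(\boldsymbol\theta)/2$ has probability at most $2e^\Lambda\eta$. Therefore

$$\mathbb EF(P_*)\le2e^\Lambda\eta+\frac{2\operatorname{Av}_P\big(F(P)\,\mathbb EW_P\big)}{Z(\boldsymbol\theta)},$$

which gives Eq. (14).

Now suppose that $s>d$, and define $S_Q=\operatorname{Av}_P(e^{Y_{P,Q}}/\hat R_P)$. By Eq. (11), $R_P\in[e^{-\Lambda},e^\Lambda]$ and $S_Q\in[e^{-2\Lambda},e^{2\Lambda}]$, so the truncations in Step 2 can only reduce the errors. We apply Lemma 4.4 twice. First, average over $Q$ with $\alpha=\psi_{\boldsymbol\theta}^P$ and $\beta=\mathcal D-1$. Second, condition on $\mathbf X$ and average over $P$ with $\alpha=\mathcal D^Q$, $\beta=\psi_{\boldsymbol\theta}$ and $\omega_P=e^{-\Lambda}/\hat R_P$. This gives, for every $P$ and $Q$,

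$$\mathbb E|\hat R_P-R_P|\le\eta,\qquad\mathbb E|\hat S_Q-S_Q|\le e^\Lambda\eta.\tag{15}$$

For positive functions $u,w$ and a function $0\le\Phi\le1$ on $\mathcal P$, the triangle inequality gives

$$\left|\frac{\operatorname{Av}(w\Phi)}{\operatorname{Av}w}-\frac{\operatorname{Av}(u\Phi)}{\operatorname{Av}u}\right|\le\frac{2\operatorname{Av}|w-u|}{\operatorname{Av}u}.\tag{16}$$

Put

$$\bar F(Q)=S_Q^{-1}\operatorname{Av}_P\big(F(P)e^{Y_{P,Q}}/\hat R_P\big)\in[0,1].$$

The last bound in Eq. (11) implies

$$\mathbb E[F(P_*)\mid\mathbf X,\mathbf X',Q_*]\le e^2\bar F(Q_*).$$

By Eq. (16),

$$\mathbb E[\bar F(Q_*)\mid\mathbf X,\mathbf X']\le\frac{\operatorname{Av}_Q(S_Q\bar F(Q))}{\operatorname{Av}_QS_Q}+2e^{2\Lambda}\operatorname{Av}_Q|\hat S_Q-S_Q|.$$

Interchanging the averages and using Eq. (16) once more, the quotient on the right equals

$$\frac{\operatorname{Av}_P\big(F(P)e^{\boldsymbol\theta\cdot\mathbf v_P}R_P/\hat R_P\big)}{\operatorname{Av}_P\big(e^{\boldsymbol\theta\cdot\mathbf v_P}R_P/\hat R_P\big)}\le\sum_P\pi_{\boldsymbol\theta}(P)\Big(F(P)+2e^\Lambda|\hat R_P-R_P|\Big).$$

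By Eq. (15), the two error terms have total expectation at most $4e^{3\Lambda}\eta=4e^{-4\Lambda}$. This proves Eq. (14). □

**Theorem 4.6.** *Let $s>d/2$, $\sigma\ge0$ and $\sigma>s-d$. For all large $N$, there is an unbiased adaptive estimator that uses at most $N$ nodes, observed in at most three rounds, and satisfies*

$$\sup_{f\in\mathcal F_{s,\sigma}}\operatorname{var}(\hat V(f))\le CN^{-2s/d}\times\begin{cases}\dfrac{\log\log N}{\log N},&s>2d,\\[2ex]\dfrac{(\log\log N)^3}{\log N},&s=2d,\\[2ex]\Big(\dfrac{\log\log N}{\log N}\Big)^{(2s-d)/(s+d)},&d<s<2d,\\[2ex](\log N)^{-(2s-d)/(4s+d)},&d/2<s\le d.\end{cases}$$

*Proof.* Steps 1–3 use at most $(3+2(3d)^d)n^d$ nodes. Take the largest odd $n$ for which this does not exceed $N$. Unbiasedness follows from Proposition 4.1.

Given $\boldsymbol\theta$ and a shift $U_0$ with $\|g\|_2^2\le\kappa M$, apply Proposition 4.5 to

$$F(P)=\frac{\|\mathbf v_P-\bar{\mathbf v}(\boldsymbol\theta)\|^2}{4\sum_{i\ge1}a_i^2},$$

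and use $\|\mathbf v_{P_*}-\mathbf z\|^2\le2\|\mathbf v_{P_*}-\bar{\mathbf v}\|^2+2\|\bar{\mathbf v}-\mathbf z\|^2$. For the other shifts, use $\|\mathbf v_{P_*}-\mathbf z\|^2\le4\sum_i a_i^2$. Proposition 4.1 and Lemma 4.2 now give

$$n^{2s}\operatorname{var}(\hat V(f))\le C\Big(\Psi(B)+\frac1{\log n}+\mathbb P(\|g\|_2^2>\kappa M)\Big).$$

The probability vanishes if $s>d$. If $s\le d$, Lemma 4.3 and Markov's inequality bound it by $CB^2/\log n=CB^{-\gamma}$. Also $1/\log n\le C\Psi(B)$. The right-hand side is therefore $O(\Psi(B))$, and substituting $B$ finishes the proof. □

Combining Eq. (5) with Theorems 3.2 and 4.6 gives the minimax statement announced in the introduction.

**Corollary 4.7.** *Let $\sigma\ge0$ and $s-d<\sigma<s-d/2$. Then*

$$\mathcal E_N^{\rm non}(\mathcal F_{s,\sigma})\asymp N^{-2s/d},\qquad\mathcal E_N^{\rm ad}(\mathcal F_{s,\sigma})=o(N^{-2s/d}).$$

*If $s\ge2d$, then $\mathcal E_N^{\rm ad}(\mathcal F_{s,\sigma})=N^{-2s/d}(\log N)^{-1+o(1)}$. If $s>2d$, then Eq. (1) holds.*

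The construction uses known bounds on the norms of $f$. They are not needed to improve the rate for each fixed integrand.

**Corollary 4.8.** *Let $s,\sigma$ be as in Theorem 4.6 and let $T>0$. There is a sequence of unbiased estimators with at most $N$ nodes whose variance is $o(N^{-2s/d})$ for every Borel function $f$ on $\mathbb R^d$ that vanishes outside $[0,T]^d$, has $\|f\|_{(\sigma)}<\infty$, and satisfies $\hat f(\boldsymbol\xi)=O(\|\boldsymbol\xi\|^{-s})$.*

*Proof.* Rescale and periodize $f$. Apply the estimator to $f/\log\log N$ and multiply the output by $\log\log N$. Steps 1–3 are defined, and Eq. (7) is unbiased, for every bounded Borel integrand. For $N$ large enough in terms of $f$, the scaled function belongs to $\mathcal F_{s,\sigma}$. The bound of Theorem 4.6 then applies with an additional factor $O((\log\log N)^2)$. □

## CONCLUSIONS

The variance rate of Soto (2025a) is minimax under Fourier decay alone. Under an additional Hölder condition with $s-d<\sigma<s-d/2$, it remains the best rate for nonadaptive sampling, so no choice of kernel, weights or perturbed grid can improve it. Choosing the Cavalieri lattice from the data does improve it, without introducing bias. For $s\ge2d$, the largest possible gain is $\log N$, up to powers of $\log\log N$. The restriction $\sigma>s-d$ is necessary by Theorem 3.2(i).

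Two gaps remain. We have not determined the power of the logarithm for $s<2d$, nor whether the factor $\log\log N$ in Eq. (1) is needed. The estimator also requires repeated access to the object, as in virtual sectioning, and its advantage is asymptotic. We make no claim about the sample sizes used in stereological practice.
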